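# Hardness of Integral Concurrent Flow with Constant Congestion and Few Terminals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the basic Integral Concurrent Flow problem (basic-ICF), the input is an undirected $n$-vertex graph with $k$ terminal pairs and demands $D_1,\dots,D_k$. The task is to maximize $\lambda$ so that each pair $i$ can be joined by $\lfloor\lambda D_i\rfloor$ paths simultaneously. Chalermsook, Chuzhoy, Ene and Li gave a $\operatorname{poly}\log n$-approximation with constant congestion, but their hardness result stops at the factor $\log\log n/\log\log\log n$.

We show that a polylogarithmic loss is necessary. For all constants $c\ge1$ and $\epsilon>0$, basic-ICF has no efficient $(\ln n)^{1/(c+2)-\epsilon}$-approximation with congestion $c$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

The problem remains hard with a constant number of terminals. For every fixed $k$ that is large enough in terms of $c$ and $\epsilon$, it is NP-hard to find a $(\ln k)^{1/(c+2)-\epsilon}$-approximation with congestion $c$. For every large fixed $k$, it is also NP-hard to approximate the minimum congestion of an integral $k$-commodity flow within a factor $\Omega(\log\log k/\log\log\log k)$.

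For the group version of the problem, under the same assumptions, we improve both exponents to $1/(c+1)-\epsilon$. The bounds in terms of $n$ hold even when all demands are at least $n^{1-\epsilon}$.

## 1 Introduction

Two relaxations are known to make integral routing in undirected graphs much easier. The first is to allow a small congestion. The Edge-Disjoint Paths problem (EDP) with $k$ pairs has a $\operatorname{poly}\log k$-approximation if a constant number of paths may share an edge [Chu12], and the constant can be taken to be two [CL12]. The second is to fix $k$, in which case EDP is solvable in polynomial time [RS95]. If each pair asks for many paths, the exact problem is NP-complete already for $k=2$ [EIS76]. This says little about approximation, particularly when congestion is allowed as well.

Chalermsook, Chuzhoy, Ene and Li [CCEL12] introduced the following framework for routing with large demands. An instance of basic-ICF consists of an undirected $n$-vertex graph, pairs $(s_1,t_1),\dots,(s_k,t_k)$ of terminals, and demands $D_1,\dots,D_k$. All edge capacities in this paper are $1$. A collection of paths has *value* $\lambda$ if it contains at least $\lfloor\lambda D_i\rfloor$ paths from $s_i$ to $t_i$ for every $i$. It has *congestion* $c$ if no edge lies on more than $c$ of its paths.

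Let $\lambda^*$ be the best value attainable with congestion $1$. An *$\alpha$-approximation with congestion $c$* is a collection of value $\lambda^*/\alpha$ and congestion $c$. In group-ICF, the terminals $s_i,t_i$ are replaced by vertex sets $S_i,T_i$, and any path from $S_i$ to $T_i$ counts for pair $i$.

The algorithms of [CCEL12] achieve a $\operatorname{poly}\log n$-approximation with constant congestion for basic-ICF. They do the same for group-ICF whenever the optimal fractional solution sends $k\operatorname{poly}\log n$ units between every pair. On the negative side, [CCEL12] excludes an $\alpha$-approximation with congestion $c$ for basic-ICF when $\alpha c=O(\log\log n/\log\log\log n)$, assuming $\mathsf{NP}\not\subseteq\mathsf{ZPTIME}(n^{\operatorname{poly}\log n})$. We know of no stronger bound for $c\ge2$.

Two improvements therefore remained possible at constant congestion: a $\operatorname{poly}\log\log n$-approximation for basic-ICF, and an absolute constant factor for each fixed $k$. We rule out both, under standard complexity assumptions.

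The closest earlier work is that of Andrews et al. [ACG+10], which builds on the high-girth method of Andrews and Zhang [AZ05]. Under the ZPTIME assumption above, they show that EDP with congestion $c$ is hard to approximate within $(\log n)^{(1-\epsilon)/(c+1)}$. If all pairs must be routable in the Yes case, their factor is $(\log n)^{(1-\epsilon)/(c+2)}$. The latter bound carries over to group-ICF with many groups, by the reduction in [CCEL12] that takes $D$ disjoint copies of the graph.

It does not carry over directly to basic-ICF. Replacing each edge by $D$ parallel edges costs a factor $D$ in the congestion. Gluing $D$ copies at the terminals allows paths to move between the copies. Moreover, a hard EDP instance cannot have a constant number of pairs.

**Our Results and Techniques.** Our bounds concern the following promise problem, which we call $\mathrm{Gap}(c,\alpha)$. Given an instance in which all demands equal $D$, distinguish between two cases:

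- (Yes-Instance) There are $kD$ edge-disjoint paths, $D$ for each pair.
- (No-Instance) Every collection of paths that join demand pairs and cause congestion at most $c$ has fewer than $k\lfloor D/\alpha\rfloor$ members in total.

An $\alpha$-approximation algorithm with congestion $c$ solves $\mathrm{Gap}(c,\alpha)$. Our first result concerns a constant number of pairs.

**Theorem 1** *For every integer $c\ge1$ and every $0<\epsilon<1/(c+2)$, there is a $k_0$ such that for each fixed $k\ge k_0$, the problem $\mathrm{Gap}\big(c,(\ln k)^{1/(c+2)-\epsilon}\big)$ is NP-hard on basic-ICF instances with $k$ pairs.*

The factor has to depend on $k$: for equal demands, the rerouting lemma of [CCEL12] gives a $2\lceil k/c\rceil$-approximation with congestion $c$ (see Section C). Letting $k$ grow with the input gives our second result.

**Theorem 2** *Fix an integer $c\ge1$ and $0<\epsilon<1/(c+2)$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient randomized algorithm finds a $(\ln n)^{1/(c+2)-\epsilon}$-approximation with congestion $c$ for basic-ICF. This holds even if $k\le n^{\epsilon}$ and all demands equal some $D\ge n^{1-\epsilon}$.*

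The reduction starts from a *base graph* of large girth, similar to the integrality gap examples of [ACG+10]. The base graph contains one designated path for each pair, and it does not depend on the clauses of the input formula. We take many copies of each designated path, and the formula determines which copies share edges. The girth is thus supplied by an object whose size depends only on $k$. As in [AZ05, ACG+10], a capacity count shows that few paths of a solution are long enough to go around a cycle of the base graph.

The main obstacle is the high degree of the terminals. A path may leave its copy, walk to the terminal of another pair, and come back in a different copy. This detour is short, and its image in the base graph contains no cycle. The algorithm of [CCEL12] for basic-ICF also exploits detours through terminals.

We allow these detours and bound their effect. The image of a path can turn back only at a terminal. In an $\alpha$-approximate solution, the average path visits roughly $\alpha$ terminals at most. We therefore repeat the entire consistency test somewhat more than $\alpha$ times in series, and show that in one of the repetitions most paths stay inside a single copy. Each repetition has length roughly $\alpha^c$, and the girth must exceed the total length by another factor $\alpha$. This accounts for the exponent $c+2$.

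The same reduction applies when the congestion grows.

**Theorem 3** *There is an absolute constant $C$ for which the following hold.*

1. *For all fixed integers $c\ge1$, $\alpha\ge2$ and $k$ with $(c\alpha)^{Cc}\le\ln k$, the problem $\mathrm{Gap}(c,\alpha)$ is NP-hard on basic-ICF instances with $k$ pairs.*
2. *Let $c(n)\ge1$ and $\alpha(n)\ge2$ be efficiently computable integers with $(c\alpha)^{Cc}\le\ln n$ for large $n$. Unless $\mathsf{NP}\subseteq\mathsf{BPTIME}(n^{O(\log\log n)})$, no efficient randomized algorithm finds an $\alpha$-approximation with congestion $c$ for basic-ICF.*

Taking $\alpha=2$ in the first part shows that, for every large fixed $k$, the minimum congestion of an integral $k$-commodity flow is NP-hard to approximate within $\Omega(\log\log k/\log\log\log k)$. The second part replaces the condition on $\alpha c$ in [CCEL12] by $c\ln(c\alpha)\le(\ln\ln n)/C$.

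In group-ICF the high-degree terminals can be avoided, and the exponent improves.

**Theorem 4** *Theorems 1 and 2 hold for group-ICF with $1/(c+2)$ replaced by $1/(c+1)$, under the same complexity assumptions.*

Every instance we construct has a fractional solution that sends at least $D/(c+1)$ units between each pair. Hence the instances with $D\ge n^{1-\epsilon}$ and $k\le n^\epsilon$ lie in the range covered by the group-ICF algorithm of [CCEL12]. It also follows that our No-Instances are unconditional integrality gap examples, with gap at least $\alpha/(c+1)$.

Neither algorithm of [CCEL12] can therefore be improved to a $(\log n)^{o(1)}$ loss against the fractional optimum, at any constant congestion. We do not determine the best power of the logarithm.

**Organization.** Section 2 defines the constraint systems that we reduce from, and Section 3 constructs the base graph. Theorems 1–3 are proved in Section 4, and Theorem 4 in Section 5. The Appendix contains a list of parameters, the proofs deferred from Section 2, and the algorithm for few pairs.

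## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and call its elements *commodities*. The length of the input 3SAT formula $\varphi$ is denoted by $\nu$. Paths in a solution may be assumed to be simple. A walk is *non-backtracking* if it never traverses the same edge twice in a row. In a forest, every non-backtracking walk is a simple path.

**Test Systems.** We reduce from constraint systems of the following form.

**Definition 1** *A* test system *with parameters $(D,d,J,R)$ has a set $\Omega$ of $D$* slots*, a set $\Theta$ of $d$* types*, a set $[J]$ of* checks*, and the set $\mathbb Z_R$ of* answers*. For each type $\theta$ and check $j$, it specifies a permutation $\pi_j^\theta$ of $\Omega$, and a* label *$\ell_j^\theta(\omega,a)$ for each slot $\omega$ and answer $a$.*

A *$c$-list assignment* $L$ gives a set $L_j(\omega)$ of at most $c$ labels to each check $j$ and slot $\omega$. It *accepts* the triple $(\theta,\omega,a)$ if

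$$\ell_j^\theta(\omega,a)\in L_j\big(\pi_j^\theta(\omega)\big)\qquad\text{for all }j\in[J].$$

The system is *satisfiable* if some $1$-list assignment accepts at least one answer for every pair $(\theta,\omega)$. We measure soundness by the average number of accepted answers:

$$w_c=\max_{L}\ \frac1{dD}\,\big|\{(\theta,\omega,a): L\text{ accepts }(\theta,\omega,a)\}\big|,$$

where $L$ ranges over the $c$-list assignments. Taking disjoint copies of the slots multiplies $D$, and preserves $d,J,R,w_c$ and satisfiability.

**Hard Test Systems.** The next two theorems are derived from known PCP constructions in Section B. The first has very few answers relative to its soundness. The second allows $c$ to grow.

**Theorem 5** *For all constants $c\ge1$ and $\tau>0$ there is a constant $K$ with the following property. Given $\varphi$ and $0<\eta<1/2$, one can construct in deterministic time $\operatorname{poly}(\nu,1/\eta)$ a test system with*

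$$D\le\nu^K,\qquad d\le\eta^{-K},\qquad J\le K\ln(1/\eta),\qquad R\le K\eta^{-\tau}.$$

*The system is satisfiable if $\varphi$ is, and has $w_c\le\eta$ otherwise.*

**Theorem 6** *There is a constant $0<\gamma\le1$ with the following property. Given $\varphi$ and an integer $t\ge1$, one can construct in deterministic time $\nu^{O(t)}$ a test system with $5^t\le D\le\nu^{O(t)}$, $d=15^t$, $J=2$ and $R=7^t$. The system is satisfiable if $\varphi$ is, and otherwise has $w_c\le c^22^{-\gamma t}$ for every $c$.*

## 3 The Base Graph

A *gate* is a set of $c+1$ commodities. Given families $H_1,\dots,H_Q$ of gates, their *incidence graph* has a node for every commodity and for every member of every family. Each gate is adjacent to the commodities it contains. The next lemma follows from the deletion method, as in the construction of high-girth hypergraphs [EH66].

**Lemma 1** *Let $c,Q,g\ge1$ and $Y\ge2$ be integers. Set*

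$$\Delta=\lceil16(c+1)Y^c\ln(eY)\rceil,\qquad W=(c+1)^2Q\Delta,$$

*and assume that $k\ge W^{2g+1}$. Then there are families $H_1,\dots,H_Q$ of at most $\Delta k$ gates each, such that:*

*P1. The incidence graph has no cycle of length at most $4g$.*

*P2. For any disjoint sets $I_0,\dots,I_c\subseteq[k]$ of size at least $k/Y$ each, every family contains a gate that meets all of them.*

*A randomized $\operatorname{poly}(k)$-time algorithm outputs families that always satisfy the size bound and P1, and satisfy P2 with probability at least $2/3$.*

**Proof:** For each family, sample $\Delta k$ independent uniform tuples from $[k]^{c+1}$. Let $m=\lceil k/Y\rceil$. Since $W\ge Y$, we have $m\ge W^{2g}\ge Q$.

Fix a family and disjoint sets $I_0,\dots,I_c$ of size $m$. The number of tuples of the family in $I_0\times\dots\times I_c$ has mean

$$\mu=\Delta k(m/k)^{c+1}\ge16(c+1)m\ln(eY).$$

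By the Chernoff bound, it is at most $\mu/2$ with probability at most $e^{-\mu/8}\le(eY)^{-2(c+1)m}$. There are at most $Q(eY)^{(c+1)m}$ choices of the family and the sets. So, except with probability $Qe^{-2m}\le1/6$, every choice has more than $\mu/2\ge16m$ tuples.

Consider the incidence multigraph, with an edge for each coordinate of each tuple. A cycle of length $2b$ is specified by $b$ distinct tuples and two distinct coordinates of each. It is present only if $b$ independent equalities hold, each with probability $1/k$. The expected number of such cycles is therefore at most $(Q\Delta k)^b(c+1)^{2b}k^{-b}=W^b$. By Markov's inequality, except with probability $1/6$, there are at most $12W^{2g}$ cycles of length at most $4g$.

While such a cycle exists, delete one of its tuples. A repeated entry creates a cycle of length $2$, so the remaining tuples are gates, and P1 holds. With probability at least $2/3$, neither exception occurs. In that case we delete at most $12m$ tuples, and P2 holds. □

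Suppose now that $Q=rJ$. We index the families as $H_{\rho,j}$, where $\rho\in[r]$ is called a *round* and $j\in[J]$ is a check.

The *base graph* $G_0$ has a *gate edge* $e_h=x_hy_h$ for each gate $h$, and these edges are vertex-disjoint. Each commodity $i$ has private vertices $s_i,v_{i,0},\dots,v_{i,r},t_i$, and a path $B_i$, called its *lane*, that visits them in this order.

Between $v_{i,\rho-1}$ and $v_{i,\rho}$, the lane traverses $e_h$ from $x_h$ to $y_h$ for every gate $h\in\bigcup_jH_{\rho,j}$ that contains $i$, in an arbitrary order. We call this part of the lane its *$\rho$th segment*. All other edges of $B_i$ are new edges that join consecutive items. They belong to $B_i$ alone, and we call them *connectors*.

A lane with $b$ gate edges has $b+r+2$ connectors. The total length $\Lambda$ of the lanes therefore satisfies

$$\Lambda\le2(c+1)Q\Delta k+(r+2)k\le3(c+1)Q\Delta k.\tag{1}$$

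**Lemma 2** *If P1 holds, then $G_0$ has no cycle of length at most $2g$.*

**Proof:** Let $\Gamma$ be a cycle of $G_0$. Consecutive connectors on $\Gamma$ either share a vertex or are separated by one gate edge. In the latter case, that gate edge lies on the lanes of both connectors. Since a lane is a path, the connectors of $\Gamma$ cannot all belong to one lane.

Divide the connectors into maximal runs that belong to the same lane. Together with the gate edges between its connectors, a run is a subpath of its lane that begins and ends with a connector. Two consecutive runs touch a common gate edge, whose gate contains both of their commodities.

The two ends of a run lie on different gate edges, because the only subpath of a lane from $x_h$ to $y_h$ is $e_h$. So the runs define a closed non-backtracking walk of length at most $2|\Gamma|$ in the incidence graph. Such a walk contains a cycle, and P1 gives $|\Gamma|>2g$. □

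## 4 Hardness of basic-ICF

Theorems 1–3 all follow from one reduction.

**Theorem 7** *Let $c,\alpha\ge1$ be integers, and consider a test system with parameters $(D,d,J,R)$, where $D\ge4\alpha$. Set $Y=20c(c+1)JR\alpha$, and assume that*

$$k\ge dR\qquad\text{and}\qquad\ln k\ge80c\,Y^{c+2}\ln^2Y.\tag{2}$$

*Then in randomized time $\operatorname{poly}(D,k)$ one can construct a basic-ICF instance with $k$ pairs, common demand $D$ and at most $Dk^2$ vertices, such that:*

- *If the system is satisfiable, then the instance is a Yes-Instance.*
- *If $w_c\le1/(10c\alpha)$, then with probability at least $2/3$ it is a No-Instance of $\mathrm{Gap}(c,\alpha)$.*

*If $c,\alpha,J,R$ and $k$ are constants, the construction can be made deterministic and error-free.*

### The Construction

Take $\Delta$ and $W$ as in Lemma 1, with

$$r=5cR\alpha,\qquad Q=rJ=\frac{Y}{4(c+1)},\qquad g=30c(c+1)R\alpha\cdot Q\Delta.$$

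Since $Y\ge40$, we have $\Delta\le21(c+1)Y^c\ln Y$, and so $Q\Delta\le6Y^{c+1}\ln Y$. It follows that $g\le9Y^{c+2}\ln Y$ and $W\le Y^{c+3}$. Condition (2) then gives $k\ge W^{2g+1}$, so we can apply Lemma 1 and build $G_0$.

This is the only use of randomness. When the parameters are constants, we instead fix families satisfying P1 and P2 in advance.

Assign to each commodity $i$ a pair $(\theta_i,u_i)\in\Theta\times\mathbb Z_R$, using each pair at most $\lceil k/(dR)\rceil\le2k/(dR)$ times. For each commodity $i$, slot $\omega$ and answer $a$, create a separate copy of the lane $B_i$, called the *track* $(i,\omega,a)$. Each commodity has $N=DR$ tracks. At check $j$, the track $(i,\omega,a)$ has

$$\textit{position}\quad\big(\pi_j^{\theta_i}(\omega),\,a+u_i\big)\in\Omega\times\mathbb Z_R\qquad\text{and}\qquad\textit{label}\quad\ell_j^{\theta_i}(\omega,a).$$

At each check, every commodity has exactly one track in each position. The graph $G$ is obtained from the tracks by two kinds of identifications.

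1. For each $i$, merge all copies of $s_i$ into one terminal $s_i$, and all copies of $t_i$ into one terminal $t_i$.
2. For each gate $h\in H_{\rho,j}$ and each position $z$, consider the $c+1$ tracks of the commodities of $h$ whose position at check $j$ is $z$. If their labels at check $j$ are pairwise distinct, merge their copies of $e_h$ into one edge, identifying the copies of $x_h$ and the copies of $y_h$.

Each pair $(s_i,t_i)$ has demand $D$. Each terminal has degree $N$, and no two terminals are adjacent. The graph has at most $N\Lambda$ edges. By (1), it has at most $2N\Lambda\le3DRWk\le Dk^2$ vertices. Every edge lies on at most $c+1$ tracks, so sending $1/(c+1)$ units along every track gives the fractional solution mentioned in the introduction.

Let $\psi:G\to G_0$ map each vertex and edge to its original. The tracks through a non-terminal vertex belong to distinct commodities, and they share the gate edge at that vertex if there is one. This gives the following property.

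**Observation 1** *Distinct edges incident on a non-terminal vertex of $G$ have distinct images under $\psi$.*

### The Yes Case

Let $L$ be a $1$-list assignment that satisfies the system. For each commodity $i$ and slot $\omega$, select one track $(i,\omega,a)$ such that $L$ accepts $(\theta_i,\omega,a)$. This gives $D$ paths for each pair.

Two selected tracks with the same position at check $j$ have the same label there. Tracks that share an edge have the same position and different labels at the corresponding check. So the selected tracks are edge-disjoint.

### The No Case

Assume that $w_c\le1/(10c\alpha)$ and that P2 holds. Let $\mathcal P$ be a collection of paths joining demand pairs, with congestion at most $c$. A path $P\in\mathcal P$ of commodity $i$ is *short* if both $P$ and $B_i$ have at most $g$ edges.

**Claim 1** *At most $kD/(5\alpha)$ paths of $\mathcal P$ are not short.*

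**Proof:** The total length of the paths is at most $cN\Lambda$, so at most $cN\Lambda/g$ of them have more than $g$ edges. At most $\Lambda/g$ lanes have more than $g$ edges, and each commodity has at most $cN$ paths. By (1) and the choice of $g$, we have $2cN\Lambda/g\le kD/(5\alpha)$. □

Cut each path of $\mathcal P$ at every terminal it visits, and call the resulting subpaths its *pieces*. A path of commodity $i$ *follows* round $\rho$ if it contains the whole $\rho$th segment of some track of commodity $i$. The next lemma limits the effect of detours through terminals.

**Lemma 3** *A short path with $b$ pieces follows all but at most $b$ rounds.*

**Proof:** Let $P$ be a short path of commodity $i$. The subgraph $F=\psi(P)\cup B_i$ has at most $2g$ edges, so by Lemma 2 it is a forest. Since $\psi(P)$ connects $s_i$ to $t_i$ in $F$, it contains every edge of $B_i$.

By Observation 1, each piece is mapped to a non-backtracking walk in $F$, which must be a simple path. The intersection of this path with $B_i$ is either empty or a subpath of $B_i$. In the latter case, mark the end of the subpath that is closer to $t_i$. At most $b$ vertices are marked.

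The segments of $B_i$ have disjoint interiors. It is therefore enough to show that $P$ follows every round $\rho$ whose segment has no marked interior vertex.

Take a piece whose image contains the first edge of this segment. Its marked vertex is not interior to the segment, so its image contains the whole segment. The corresponding subpath of $P$ has a copy of $v_{i,\rho-1}$ as one end, and this copy lies on a track of commodity $i$. Starting from that vertex, the subpath and the $\rho$th segment of the track have the same image and contain no terminals. By Observation 1, they coincide edge by edge. □

**Corollary 1** *Some round is followed by all but at most $kD/(5\alpha)$ of the short paths.*

**Proof:** Each piece uses two edges incident on terminals. There are $2kN$ such edges, so there are at most $ckN$ pieces in total. By Lemma 3 and averaging, some round is missed by at most $ckN/r=kD/(5\alpha)$ short paths. □

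Fix such a round $\rho$. Let $X$ be the set of tracks whose $\rho$th segment is contained in some path of $\mathcal P$ of the same commodity. Each segment lies on at most $c$ paths, so at most $c|X|$ paths follow round $\rho$.

**Lemma 4** $|X|\le2kDw_c+2(c+1)JNk/Y$.

**Proof:** Fix a check $j$ and a position $z$. Consider the tracks of $X$ that have position $z$ at check $j$. They belong to distinct commodities, and we classify them by their labels at check $j$.

We claim that there are no $c+1$ disjoint sets of labels, each carried by at least $k/Y$ of these tracks. Otherwise, P2 gives a gate $h\in H_{\rho,j}$ whose $c+1$ tracks in position $z$ belong to $X$ and have pairwise distinct labels. Their copies of $e_h$ were merged. The merged edge then lies on paths of $c+1$ different commodities, contradicting the congestion bound.

Call a label *heavy* at $(j,z)$ if at least $k/Y$ of these tracks carry it. By the claim, at most $c$ labels are heavy. Moreover, fewer than $2(c+1)k/Y$ of the tracks carry labels that are not heavy. Otherwise we could greedily form $c+1$ disjoint sets of such labels, each carried by between $k/Y$ and $2k/Y$ tracks.

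There are $JN$ choices of $(j,z)$. So all but at most $2(c+1)JNk/Y$ tracks of $X$ have a heavy label at every check. It remains to count the tracks with this property.

For $y\in\mathbb Z_R$, let $L^y_j(\omega')$ be the set of labels that are heavy at $(j,(\omega',y))$. Each $L^y$ is a $c$-list assignment. If the track $(i,\omega,a)$ has a heavy label at every check, then $L^{a+u_i}$ accepts $(\theta_i,\omega,a)$. Substituting $y=a+u$, the number of such tracks is at most

$$\frac{2k}{dR}\sum_{\theta,u,\omega,a}\mathbf 1\big[L^{a+u}\text{ accepts }(\theta,\omega,a)\big]=\frac{2k}{dR}\sum_{y}\sum_{\theta,\omega,a}\mathbf 1\big[L^{y}\text{ accepts }(\theta,\omega,a)\big]\le2kDw_c.\qquad\square$$

Combining Claim 1, Corollary 1 and Lemma 4, we get

$$|\mathcal P|\le\frac{kD}{5\alpha}+\frac{kD}{5\alpha}+2ckDw_c+\frac{2c(c+1)JRDk}{Y}\le\frac{7kD}{10\alpha}.$$

Since $D\ge4\alpha$, this is less than $k\lfloor D/\alpha\rfloor$. This completes the proof of Theorem 7.

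### Setting the Parameters

**Proof of Theorem 1.** Let $\alpha=\lceil(\ln k)^{1/(c+2)-\epsilon}\rceil$. Apply Theorem 5 with $\tau=\epsilon$ and $\eta=1/(10c\alpha)$, and take enough copies of the slots to ensure $D\ge4\alpha$. With constants depending only on $c$ and $\epsilon$, we have $R=O(\alpha^\epsilon)$, $J=O(\log\alpha)$ and $d=\alpha^{O(1)}$. Hence

$$80c\,Y^{c+2}\ln^2Y\le(\ln k)^{(1+\epsilon)(1-(c+2)\epsilon)+o(1)}.$$

Since $(1+\epsilon)(1-(c+2)\epsilon)<1$, condition (2) holds for all large $k$. The deterministic version of Theorem 7 gives the result. □

**Proof of Theorem 2.** Set $k=\nu$, and use the parameters of the previous proof with $\epsilon/2$ in place of $\epsilon$. Take $\lceil k^{2/\epsilon}\rceil$ copies of the slots, so that $k^{2/\epsilon}\le D\le\nu^{O(1)}$. Theorem 7 runs in polynomial time and produces a graph with

$$D\le n\le Dk^2\le D^{1+\epsilon}.$$

Thus $D\ge n^{1-\epsilon}$ and $k\le n^\epsilon$. Since $\ln n=O(\ln k)$, we also have $\alpha\ge(\ln n)^{1/(c+2)-\epsilon}$ for large $\nu$.

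Run the supposed algorithm, and accept if it returns at least $k\lfloor D/\alpha\rfloor$ paths that join demand pairs with congestion at most $c$. A satisfiable formula is accepted whenever the algorithm succeeds. An unsatisfiable formula is accepted with probability at most $1/3$. □

**Proof of Theorem 3.** Apply Theorem 6 with $t=\lceil\gamma^{-1}\log_2(10c^3\alpha)\rceil$. Then $D\ge4\alpha$, and $w_c\le1/(10c\alpha)$ if $\varphi$ is unsatisfiable. Both $Y$ and $dR$ are at most $(c\alpha)^{O(1)}$. So (2) holds whenever $\ln k\ge(c\alpha)^{C_0c}$, for an absolute constant $C_0$. Set $C=C_0+2$. The first part now follows from Theorem 7.

For the second part, let $k=\nu^{\lceil C_1\ln\ln\nu\rceil}$ and $n=k^3$, and use $c=c(n)$ and $\alpha=\alpha(n)$. Then $(c\alpha)^{C_0c}\le(\ln n)/4\le\ln k$.

For large $\nu$ we have $\ln(c\alpha)\le2\ln\ln\nu$. So $t=O(\log\log\nu)$, with a constant independent of $C_1$, and we can choose $C_1$ so that $D\le k$. The graph then has at most $n$ vertices, and we pad it with isolated vertices to exactly $n$. The reduction takes time $\nu^{O(\log\log\nu)}$, and we conclude as in the proof of Theorem 2. □

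## 5 Hardness of group-ICF

In this section we prove Theorem 4. We make two changes to the construction of Section 4.

First, we do not merge the terminals. Instead, $S_i$ consists of all copies of $s_i$, and $T_i$ of all copies of $t_i$. These vertices have degree $1$, so Observation 1 now holds at every vertex.

Second, we use a single round, so that $r=1$ and $Q=J$. The formulas for $Y,\Delta,W$ and $g$ are unchanged.

We now have $g=\frac32Y\Delta\le32(c+1)Y^{c+1}\ln Y$, and still $W\le Y^{c+3}$. So the second condition in (2) can be replaced by

$$\ln k\ge65(c+1)(c+3)\,Y^{c+1}\ln^2Y.\tag{3}$$

The size bounds, the Yes case, Claim 1 and Lemma 4 hold with the same proofs. A short path of commodity $i$ is now mapped to a non-backtracking walk from $s_i$ to $t_i$, in a forest that contains $B_i$. This walk must be $B_i$, so the path is a track. Hence every short path follows the single round, which replaces Corollary 1. As before, $|\mathcal P|<k\lfloor D/\alpha\rfloor$ in the No case.

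Finally, let $\alpha=\lceil(\ln k)^{1/(c+1)-\epsilon}\rceil$, and apply Theorem 5 with $\tau=\epsilon$ and $\eta=1/(10c\alpha)$. Since $(1+\epsilon)(1-(c+1)\epsilon)<1$, condition (3) holds for large $k$. The proofs of Theorems 1 and 2 now apply unchanged. □

## A List of Parameters

| Parameter | Value | Meaning |
|---|---|---|
| $D,d,J,R$ | from the test system | Numbers of slots, types, checks and answers |
| $N$ | $DR$ | Number of tracks per commodity |
| $Y$ | $20c(c+1)JR\alpha$ | A heavy label is carried by at least $k/Y$ tracks |
| $r$ | $5cR\alpha$ ($1$ for group-ICF) | Number of rounds |
| $Q$ | $rJ$ | Number of gate families |
| $\Delta$ | $\lceil16(c+1)Y^c\ln(eY)\rceil$ | Each family has at most $\Delta k$ gates |
| $g$ | $30c(c+1)R\alpha Q\Delta$ | Length bound for short paths |
| $W$ | $(c+1)^2Q\Delta$ | Lemma 1 requires $k\ge W^{2g+1}$ |
| $\Lambda$ | at most $3(c+1)Q\Delta k$ | Total length of the lanes |

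## B Proofs Omitted from Section 2

### B.1 Proof of Theorem 5

As in [ACG+10], the starting point is a PCP with few accepting configurations. We use the following consequence of the work of Håstad and Khot.

**Theorem 8 ([HK05])** *For every $\kappa>0$ there are constants $q$, $R_0$ and $0<s\le\kappa$, with $R_0\le s^{-\kappa}$, such that the following problem is NP-hard. The input is a list $\Phi$ of constraints, each on a $q$-tuple of Boolean variables and each with between $1$ and $R_0$ satisfying assignments. The task is to decide whether $\Phi$ is satisfiable, or every assignment satisfies at most an $s$-fraction of its constraints.*

Specifically, for every integer $f$, their non-adaptive verifier with perfect completeness reads $4f+f^2$ bits, accepts at most $2^{4f}$ patterns, and has soundness at most $2^{1-f^2}$.

We also use explicit expanders. All norms are $\ell_2$-norms under the uniform distribution.

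**Fact 1** *For every $\beta>0$ there is a $d_0$ such that, for any finite set, one can find in polynomial time permutations $\sigma_1,\dots,\sigma_{d_0}$ of that set with the following property. The operator $(Af)(\omega)=\frac1{d_0}\sum_bf(\sigma_b(\omega))$ satisfies $\|Af-\mathbf Ef\|\le\beta\|f\|$ for all $f$.*

To obtain this form, take a constant-degree expander of the required size [Din07], add loops, and take a constant power. Then decompose its bipartite double cover into perfect matchings.

The proof has three steps. Let $\Phi$ be the instance obtained from $\varphi$ by Theorem 8, for a value of $\kappa$ fixed at the end, and let $M$ be its number of constraints.

**Step 1: Soundness against lists.** A *view* is a constraint of $\Phi$ together with one of its satisfying assignments. Two views *conflict* if they disagree on some variable. If $\varphi$ is unsatisfiable, then any set of pairwise non-conflicting views has size at most $sM$, as in [FGL+96].

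We define a new instance $\Psi$. Its variables are the $c$-tuples of variables of $\Phi$, and they take values in $\Sigma=\{0,1\}^c$. For each $c$-tuple $(C_1,\dots,C_c)$ of constraints of $\Phi$, it has a constraint on the $q_1=q^c$ tuples $(v_1,\dots,v_c)$ with $v_e\in C_e$ for all $e$.

The satisfying assignments of this constraint are those induced by choosing a view of each $C_e$. There are at most $R_1=R_0^c$ of them. If $\varphi$ is satisfiable, then so is $\Psi$.

**Claim 2** *Suppose that $\varphi$ is unsatisfiable, and that each variable of $\Psi$ has a list of at most $c$ values. Then the fraction of constraints of $\Psi$ that have a satisfying assignment within the lists is at most $\eta_1=csR_0^{c-1}$.*

**Proof:** Let $Z$ be the set of $c$-tuples of views whose induced assignment lies within the lists. Call $x\in Z$ *isolated in direction $e$* if no member of $Z$ is obtained from $x$ by replacing $x_e$ with a conflicting view.

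Once the other coordinates are fixed, the tuples isolated in direction $e$ have pairwise non-conflicting $e$th coordinates. So at most $c\cdot sM\cdot(R_0M)^{c-1}=\eta_1M^c$ tuples are isolated in some direction. It remains to show that every member of $Z$ is of this kind.

Suppose that $x\in Z$ is isolated in no direction. For each $e$, choose $x^{(e)}\in Z$ that differs from $x$ only in coordinate $e$, where the two views disagree on a variable $v_e$. All of $x,x^{(1)},\dots,x^{(c)}$ assign a value to $(v_1,\dots,v_c)$. The value given by $x^{(e)}$ differs from that given by $x$ exactly in bit $e$. So the list of $(v_1,\dots,v_c)$ has at least $c+1$ values, a contradiction. □

**Step 2: A test system with constant parameters.** We place an expander on the occurrences of each variable, following [PY91]. Let $\Omega$ consist of the pairs $(C,y)$, where $C$ is a constraint of $\Psi$ and $y\in\mathbb Z_{q_1}$ indexes one of its variables. The *cloud* of a variable is the set of its occurrences in $\Omega$.

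Apply Fact 1 to each cloud, and combine the results into permutations $\sigma_1,\dots,\sigma_{d_0}$ of $\Omega$, with averaging operator $A$. We choose the constants $\beta$ and $J_0$ so that

$$q_12^c(2c+2)^2\beta^2\le\eta_1\qquad\text{and}\qquad R_1\exp\Big(-\frac{J_0}{(2c+2)q_1}\Big)\le\eta_1.$$

Index the satisfying assignments of each constraint by $\mathbb Z_{R_1}$, with repetitions if needed. These are the answers. There are $J_0$ checks, and a type is a sequence $\theta=(y_j,b_j)_{j\in[J_0]}$ of elements of $\mathbb Z_{q_1}\times[d_0]$.

Set $\pi_j^\theta(C,y)=\sigma_{b_j}(C,y+y_j)$, which is a permutation of $\Omega$. The label $\ell_j^\theta((C,y),a)$ is the value that the $a$th assignment of $C$ gives to its variable number $y+y_j$.

If $\Psi$ is satisfiable, give each occurrence the value of its variable. Since each $\sigma_b$ preserves the clouds, this satisfies the system.

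For any test system, let $p_c$ be the largest fraction of pairs $(\theta,\omega)$ for which one $c$-list assignment accepts some answer. Clearly, $w_c\le Rp_c$.

**Claim 3** *If $\varphi$ is unsatisfiable, then the system above has $p_c\le3\eta_1$.*

**Proof:** Fix a $c$-list assignment. For $x\in\Sigma$, let $f_x(\omega)$ be the fraction of checks $j$ with $x\in L_j(\omega)$, and let $\bar f_x$ be its average over each cloud. Since $\sum_x\bar f_x\le c$, each variable has at most $c$ values $x$ with $\bar f_x>c/(c+1)$. We take these values as its list.

Call a constraint *exceptional* if it has a satisfying assignment within these lists, or if $|Af_x-\bar f_x|>1/(2c+2)$ at one of its occurrences for some $x$. By Claim 2, at most an $\eta_1$-fraction of the constraints are of the first kind. Since $\|Af_x-\bar f_x\|\le\beta$, Markov's inequality and the choice of $\beta$ give the same bound for the second kind.

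Now fix a slot whose constraint $C$ is not exceptional, and fix an answer. Let $x(y)$ be the value that this answer gives to variable number $y$ of $C$. Some value $x(y^*)$ lies outside its list, and so

$$Af_{x(y^*)}(C,y^*)\le\frac c{c+1}+\frac1{2c+2}=1-\frac1{2c+2}.$$

Let $\xi_j$ be the probability, over a random type, that the answer passes check $j$. Then

$$\frac1{J_0}\sum_j\xi_j=\frac1{q_1}\sum_yAf_{x(y)}(C,y)\le1-\frac1{(2c+2)q_1}.$$

The checks use independent coordinates of the type. By the AM–GM inequality and the choice of $J_0$, the answer is accepted with probability $\prod_j\xi_j\le\eta_1/R_1$. A union bound over the answers finishes the proof. □

**Step 3: Amplification.** We repeat the system $T$ times along an expander walk [AKS87, AFWZ95]. Apply Fact 1 to the whole of $\Omega$ with $\beta=3\eta_1$, obtaining permutations $\sigma'_b$ and an operator $A'$.

The new system has the same slots. A new type consists of old types $\theta_1,\dots,\theta_T$ and indices $b_1,\dots,b_{T-1}$. Together with a slot $\omega_1$, it determines the walk $\omega_{e+1}=\sigma'_{b_e}(\omega_e)$. A new answer is a tuple $(a_1,\dots,a_T)$ of old answers.

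The checks are the pairs $(e,j)\in[T]\times[J_0]$. Check $(e,j)$ uses the permutation $\omega_1\mapsto\pi_j^{\theta_e}(\omega_e)$ and the label $\ell_j^{\theta_e}(\omega_e,a_e)$. This construction preserves satisfiability.

Suppose that $\varphi$ is unsatisfiable, and fix a $c$-list assignment. Let $F_e(\omega)$ be the fraction of old types $\theta$ for which the lists of the checks $(e,\cdot)$ accept some answer for $(\theta,\omega)$. By Claim 3, $\mathbf EF_e\le3\eta_1$.

Let $U_e$ denote multiplication by $\sqrt{F_e}$. Writing $A'=\mathbf E+(A'-\mathbf E)$ gives $\|U_eA'U_{e+1}\|\le3\eta_1+3\eta_1$. The fraction of new pairs with an accepted answer is therefore

$$\mathbf E\prod_{e=1}^TF_e(\omega_e)=\Big\langle\sqrt{F_1},\,(U_1A'U_2)\cdots(U_{T-1}A'U_T)\sqrt{F_T}\Big\rangle\le(6\eta_1)^T.$$

Hence the new system has $w_c\le(6\eta_1R_1)^T$.

It remains to fix the parameters. Choose $\kappa$ so that $2c\kappa\le\min\{\tau,1/4\}$ and $6c\kappa^{1/4}\le1$, and let $\zeta=\sqrt s$. Then

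$$6\eta_1R_1\le6c\,s^{1-2c\kappa}\le\zeta\qquad\text{and}\qquad R_1\le s^{-c\kappa}\le\zeta^{-\tau}.$$

Let $T$ be the least integer with $\zeta^T\le\eta$. Then $w_c\le\eta$, and the number of answers is $R_1^T\le R_1\eta^{-\tau}$. There are $J_0T=O(\ln(1/\eta))$ checks, $2^{O(T)}=\eta^{-O(1)}$ types, and $q_1M^c=\nu^{O(1)}$ slots. □

### B.2 Proof of Theorem 6

It is NP-hard to distinguish satisfiable instances of 3SAT(5) from those in which every assignment violates some fixed positive fraction of the clauses [Fei98]. Here each clause has three distinct variables, and each variable occurs in five clauses.

In the clause–variable game of such an instance, take three copies of each clause and five copies of each variable. Join every copy of a clause to every copy of each of its variables. The resulting bipartite graph is $15$-regular. The value of the game is unchanged, since a labeling of the copies can be decoded by choosing a random copy of each vertex.

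Now repeat the game $t$ times in parallel. We obtain a $15^t$-regular bipartite graph with $D$ vertices on each side, where $5^t\le D\le\nu^{O(t)}$. Each left vertex has $7^t$ labels, and each edge carries a map from left labels to right labels. If $\varphi$ is satisfiable, some labeling is consistent with all these maps. Otherwise, every labeling is consistent with at most a $2^{-\gamma t}$-fraction of them [Raz98].

Identify each side with a set $\Omega$, and decompose the edges into $15^t$ perfect matchings, which are the types. The answers are the left labels. Check $1$ uses the identity permutation, and its label is the answer itself. Check $2$ uses the permutation given by the matching, and its label is the image of the answer under the map on the matching edge.

A consistent labeling satisfies this system. Conversely, given a $c$-list assignment, label each vertex with a random valid element of its list, or arbitrarily if there is none. An edge with $b$ accepted answers is then satisfied with probability at least $b/c^2$. So $w_c\le c^22^{-\gamma t}$ when $\varphi$ is unsatisfiable. □

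## C An Algorithm for Few Pairs

We use Lemma 8 of [CCEL12], which states the following. Let $\mathcal S_1$ and $\mathcal S_2$ be two families, each consisting of edge-disjoint paths, where all paths of $\mathcal S_1$ start at one vertex. Then one can efficiently reroute the paths of $\mathcal S_2$, keeping their endpoints, and discard at most $2|\mathcal S_2|$ paths of $\mathcal S_1$, so that all remaining paths are edge-disjoint.

**Observation 2** *With unit capacities and equal demands, basic-ICF has an efficient $2\lceil k/c\rceil$-approximation with congestion $c$.*

**Proof:** Let $F$ be the smallest maximum-flow value of any pair, so that $\lfloor\lambda^*D\rfloor\le F$. Set $b=\lceil k/c\rceil$ and $m=\lfloor F/(2b)\rfloor$, and divide the pairs into at most $c$ classes of at most $b$ pairs each. It suffices to find, within each class, $m$ paths per pair that are all edge-disjoint.

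Add the pairs of a class one at a time. Let $\mathcal S_2$ consist of the paths chosen so far, and let $\mathcal S_1$ consist of $F$ edge-disjoint paths for the new pair. After rerouting, at least $F-2(b-1)m\ge m$ paths of $\mathcal S_1$ remain, and we keep $m$ of them. □
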